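# The Low-Power Capacity-Equivocation Region of the Gaussian MIMO Wire-Tap Channel with a Helper under Deterministic Encoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian network with a sender, a helping interferer, a receiver and an eavesdropper is studied in the limit where the sender's power vanishes and the helper's power is fixed. Each node may have any number of antennas. For a sender with a deterministic encoder, the capacity-equivocation region per unit energy is determined for all channel matrices and is given by a semidefinite program. It is achieved by a helper that sends rare decoy pulses. The converse rests on a comparison inequality for Gaussian channels with two independent inputs. The same inequality yields a necessary and sufficient condition, valid at all powers, for a deterministic encoder to attain positive equivocation. For stochastic encoders, the region remains exact at the maximum rate per unit energy, and it is exact in full when the receiver hears the helper better than the eavesdropper does in some direction. An example shows that stochastic encoding can otherwise enlarge it. The deterministic low-power region with a deaf helper is also found for a single-antenna sender.

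**Index Terms:** Information-theoretic secrecy, wire-tap channel, helping interferer, rate-equivocation region, capacity per unit energy, MIMO.

## I. Introduction

This paper determines how much equivocation an independent helper can create for a sender whose energy is scarce. The model is the wire-tap channel [2], [3] with a helping interferer. Lai and El Gamal [4] let the helper forward dummy codewords, Tekin and Yener [5] let it send noise, and Tang et al. [6] combined the two ideas. Marina, Yagi and Poor [1] studied the whole rate-equivocation region and asked when the helper has an effect. These works give inner bounds, and the outer bounds of [6] meet them only in special cases.

For Gaussian channels, the broad exact results concern high power, through secure degrees of freedom [7]–[9]. Achievable rates for multiple antennas are given in [10]. Without a helper, both the capacity-equivocation region [11] and the low-power secrecy capacity [12] are known. To our knowledge, no low-power region has been determined for a general channel with a helper.

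We find this region for all channel matrices when the sender's encoder is deterministic and the helper's power is any fixed positive number. Two ideas are needed.

- The sender uses rare pulses, as in the theory of capacity per unit cost [13], [14]. The helper occasionally sends a *decoy* that resembles such a pulse at the eavesdropper. The decoy probability can be tuned so that the receiver loses no rate.
- Mutual information over a Gaussian channel is concave in the matrix of signal-to-noise ratios [15], [16]. We use this known fact to interpolate between two genie-aided bounds. The interpolated bound matches the decoy scheme.

The encoders of [1] are defined as deterministic maps but are randomized in its proofs, so we treat stochastic encoders as well. For them we obtain the maximum-rate edge of the region for every channel, and the whole region for some classes of channels. The rest of the stochastic region is left open.

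Section II gives the model. Section III states the region for deterministic encoders, and Section IV treats stochastic encoders. Section V is a note on the deaf helper, which includes a counterexample to a conjecture of [1]. Section VI concludes. The main proofs are in the appendices.

## II. Preliminaries

### A. The Gaussian Wire-Tap Channel with a Helping Interferer

The sender and the helper have inputs $X_1\in\mathbb R^{d_1}$ and $X_2\in\mathbb R^{d_2}$. In each channel use, the receiver and the eavesdropper observe

$$Y=H_1X_1+H_2X_2+\xi_Y,\qquad Z=G_1X_1+G_2X_2+\xi_Z .$$

The matrices are fixed and known to all, and $H_1\ne0$. Each symbol $\xi$ denotes independent standard Gaussian noise. Complex channels are covered by doubling the dimensions. Logarithms are natural.

A code of length $N$ carries a message $W_1$, uniform on $M_1$ values. The encoder is *deterministic* if $X_1^N$ is a function of $W_1$, and *stochastic* if it may also use private randomness. In both cases the helper may send any random sequence $X_2^N$ independent of $(W_1,X_1^N)$. The power constraints are $\mathbb E\|X_t^N\|^2\le NP_t$ for $t=1,2$.

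**Definition 1.** A pair $(R_1,R_e)$ with $0\le R_e\le R_1$ is *achievable* if there are codes with vanishing average error probability at the receiver and

$$\liminf_{N\to\infty}\tfrac1N\log M_1\ge R_1,\qquad \liminf_{N\to\infty}\tfrac1N H(W_1|Z^N)\ge R_e .$$

The sets of achievable pairs for the two kinds of encoder are $\mathcal R_{\rm det}(P_1,P_2)$ and $\mathcal R_{\rm sto}(P_1,P_2)$. We write $C_s(P_1,P_2)$ for the usual secrecy capacity with stochastic encoding.

The channel enters our results through three Gram matrices:

$$S_Y=[H_1\ H_2]^T[H_1\ H_2],\qquad S_Z=[G_1\ G_2]^T[G_1\ G_2],\qquad S_0=[H_1\ 0]^T[H_1\ 0].$$

The matrix $S_0$ describes a receiver from which the helper's signal has been removed. Put $A=H_1^TH_1$ and $\lambda=\lambda_{\max}(A)$. Subscripts $11,12,22$ denote blocks, $\Delta\oplus0$ is block diagonal, and $\preceq$ is the positive semidefinite order.

**Definition 2.** The helper is *exposed* if $H_2^TH_2\preceq G_2^TG_2$. Let $\Theta=[0,1]$ if the helper is exposed, and $\Theta=\{0\}$ otherwise.

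### B. Known Results

Without a helper, $C_s/P_1\to\frac12[\lambda_{\max}(A-G_1^TG_1)]^+$ as $P_1\to0$ [12]. With a helper, outer bounds follow from a Sato-type argument or from revealing the helper's signal to the receiver [6]. We use the following known fact.

**Lemma 1.** Let $V$ be a random vector with finite second moment, and let $B_1,B_2$ be matrices. Then

$$(s_1,s_2)\mapsto I\big(V;\sqrt{s_1}B_1V+\xi_1,\ \sqrt{s_2}B_2V+\xi_2\big)$$

is jointly concave on $[0,\infty)^2$.

For finitely supported $V$, this follows from [15, Th. 3] or [16, Th. 5], and it appears in this form in the proof of [17, Prop. 2.1]. The general case follows by quantizing $V$, since the output entropy is continuous under mean-square convergence of $V$ [18, Props. 1 and 2].

## III. The Low-Power Rate-Equivocation Region

For a matrix $K\succeq0$ of order $d_1+d_2$, let

$$e(K)=\begin{cases}\min\{\operatorname{tr}S_0K,\ \operatorname{tr}S_YK\}-\operatorname{tr}S_ZK,&\text{if the helper is exposed},\\ \operatorname{tr}S_0K-\operatorname{tr}S_ZK,&\text{otherwise}.\end{cases}$$

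Define

$$\psi(\Sigma)=\max\{e(K):K\succeq0,\ K_{11}\preceq\Sigma\} \tag{1}$$

and

$$\mathcal C=\bigcup_{\Sigma\succeq0,\ \operatorname{tr}\Sigma\le1}\Big\{(r,r_e):\ 0\le r_e\le r\le\tfrac12\operatorname{tr}A\Sigma,\quad r_e\le\tfrac12\psi(\Sigma)\Big\}. \tag{2}$$

The maximum in (1) is attained and $\mathcal C$ is compact (Lemma 4 in Appendix B).

**Theorem 1.** For all channel matrices and all $P_1,P_2>0$,

$$\mathcal R_{\rm det}(P_1,P_2)\subseteq P_1\,\mathcal C .$$

For every fixed $P_2>0$, the set $\mathcal R_{\rm det}(P_1,P_2)/P_1$ converges to $\mathcal C$ in Hausdorff distance as $P_1\to0$.

*Proof:* See Appendices A and B. ∎

In (1), $K$ is the joint Gram matrix of the sender's pulse and the negative of the helper's decoy. The three traces in $e(K)$ are squared distances:

- $\operatorname{tr}S_0K$ is between pulse and silence at the receiver;
- $\operatorname{tr}S_YK$ is between pulse and decoy at the receiver;
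- $\operatorname{tr}S_ZK$ is between pulse and decoy at the eavesdropper.

The remaining covariance $\Sigma-K_{11}$ carries a layer that the eavesdropper is allowed to read. This layer plays the role of the auxiliary variable $Q_1$ of [1]. Imitating the sender is reminiscent of jamming alignment [7] and of symmetrization in arbitrarily varying channels [19]. As is usual at low power, the scheme needs unbounded peak amplitudes.

The theorem also decides, at every power, whether a deterministic encoder can attain any equivocation.

**Corollary 1.** For any $P_1,P_2>0$, the following are equivalent:

1. Every pair in $\mathcal R_{\rm det}(P_1,P_2)$ has $R_e=0$.
2. $I(X_1^N;Y^N)\le I(X_1^N;Z^N)$ for every $N$ and all independent $X_1^N,X_2^N$ with finite second moments.
3. $S_Z\succeq\theta S_Y+(1-\theta)S_0$ for some $\theta\in\Theta$.

*Proof:* See Appendix B. ∎

Statement 2 is the "more capable" relation of Körner and Marton [20] in the presence of a helper. Although it involves all block lengths, it reduces to one linear matrix inequality.

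We next evaluate the region for the real single-antenna channel

$$Y=X_1+bX_2+\xi_Y,\qquad Z=aX_1+X_2+\xi_Z. \tag{3}$$

**Corollary 2.** For (3), $\mathcal C=\{(r,r_e):0\le r_e\le r\le\frac12,\ r_e\le\frac\kappa2\}$, where, with $w=|1-ab|$,

$$\kappa=\begin{cases}1,&|b|>1\ \text{ or }\ w\ge1,\\[2pt] \dfrac{w^2}{1-b^2},&|b|<1\ \text{ and }\ w<1-b^2,\\[8pt] 1-\dfrac{(1-w)^2}{b^2},&|b|\le1\ \text{ and }\ 1-b^2\le w<1.\end{cases} \tag{4}$$

*Proof:* We compute $\kappa=\psi(1)\le1$. By homogeneity, take $K$ to be the Gram matrix of a unit vector $u$ and a vector $t$. The three traces are then $1$, $\|u+bt\|^2$ and $\|au+t\|^2$. If $|b|>1$ or $b=0$, the choice $t=-au$ gives $\kappa=1$.

Otherwise put $v=u+bt$, so that $au+t=(v-(1-ab)u)/b$. Optimizing the direction of $v$ at fixed $y=\|v\|$ gives

$$\kappa=\max_{y\ge0}\ \big[\min\{1,y^2\}-(y-w)^2/b^2\big].$$

In the three cases of (4), a maximizer is $y=w$, $y=w/(1-b^2)$ and $y=1$, respectively. ∎

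For comparison, the Gaussian-codebook rate of [6, Th. 3] is zero at all powers when $0<b\le1$ and $ab>1$. The value $\kappa$ is positive throughout that range. For example, $(a,b)=(3,\frac12)$ gives $\kappa=\frac13$, and $(a,b)=(\frac32,1)$ gives $\kappa=\frac34$.

## IV. The Region for Stochastic Encoders

Fix $P_2>0$, and let $\mathcal C_{\rm sto}$ be the closure of $\bigcup_{P_1>0}\mathcal R_{\rm sto}(P_1,P_2)/P_1$. Theorem 1 gives $\mathcal C\subseteq\mathcal C_{\rm sto}$. In both regions the largest rate per unit energy is $\lambda/2$.

**Theorem 2.**

(a) For all channel matrices, $\mathcal C_{\rm sto}$ and $\mathcal C$ coincide on the line $r=\lambda/2$. The largest equivocation on this line is

$$r_e=\tfrac12\max\{e(K):K\succeq0,\ \operatorname{tr}K_{11}\le1,\ AK_{11}=\lambda K_{11}\}.$$

More generally, with $g=\max\{1,\lambda_{\max}(G_1^TG_1)/\lambda\}$,

$$(r,r_e)\in\mathcal C_{\rm sto}\ \Longrightarrow\ \big(r,\ [r_e-g(\lambda/2-r)]^+\big)\in\mathcal C. \tag{5}$$

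(b) Suppose that the helper is not exposed, or that the channel is (3) and one of the first two cases of (4) holds. Then $\mathcal C_{\rm sto}=\mathcal C$, and

$$\lim_{P_1\to0}\frac{C_s(P_1,P_2)}{P_1}=\frac12\max_{\Sigma\succeq0,\ \operatorname{tr}\Sigma\le1}\psi(\Sigma).$$

*Proof:* See Appendix C. ∎

The two regions do not always coincide.

**Proposition 1.** Let

$$Y=X_1+X_2+\xi_Y,\qquad Z=\big(\tfrac32X_1+X_2+\xi_1,\ \tfrac{\sqrt3}2X_1+\xi_2\big).$$

At all positive powers, deterministic encoders attain no positive equivocation rate, while stochastic encoders do.

*Proof:* The helper is exposed, and

$$S_Z-\tfrac12S_Y-\tfrac12S_0=\begin{pmatrix}2&1\\1&1/2\end{pmatrix}\succeq0 .$$

The first claim follows from Corollary 1.

Now let the sender add i.i.d. standard Gaussian noise to its input. Each of $S_Y,S_Z$ changes according to $S\mapsto S-Su u^TS/(1+S_{11})$, where $u=(1,0)^T$. The new channel has

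$$S_Y'=\tfrac12S_Y,\qquad S_0'=\tfrac12\oplus0,\qquad S_Z'=\begin{pmatrix}3/4&3/8\\3/8&7/16\end{pmatrix}.$$

Its helper is not exposed, because $\frac12>\frac7{16}$. Moreover, $\det(S_Z'-S_0')=-\frac1{32}<0$. Corollary 1 therefore gives positive equivocation for the new channel. Using this scheme for a small fraction of the time meets any power constraints. ∎

This example also shows that the converse for $0<\theta<1$ cannot come from a degradation argument, since such an argument would cover stochastic encoders too.

## V. A Note on the Deaf Helper

In the deaf-helper model [4], [1], the helper overhears the sender but only transmits a dummy sequence. The message must be hidden from the helper as well. Suppose that, after subtracting its own signal, the helper observes $Y_1=fX_1+\xi$. Definition 1 is extended by the requirement

$$\liminf_{N\to\infty}\tfrac1N H(W_1|Y_1^N,X_2^N)\ge R_e .$$

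**Theorem 3.** Let the sender have one antenna and a deterministic encoder. The other nodes may have any number of antennas. For fixed $P_2>0$, the deaf-helper region divided by $P_1$ converges, as $P_1\to0$, to

$$\Big\{(r,r_e):\ 0\le r_e\le r\le\tfrac\lambda2,\quad r_e\le\tfrac12\min\big\{\psi(1),\ [\lambda-\|f\|^2]^+\big\}\Big\}.$$

*Proof:* See Appendix D. ∎

In this setting, the full rate and the full benefit of the helper are available together. For discrete channels, the region conjectured in [1, App. D] allows a similar combination. The next example shows that the conjecture fails.

**Proposition 2.** Let $X_1=(B_1,B_2)\in\mathbb F_2^2$ and $X_2\in\mathbb F_2$, with

$$Y=(B_1+X_2,\ B_2),\qquad Z=(B_1,\ B_2+X_2),$$

and with $Y_1$ constant. In bits, the conjectured region contains $(R_1,R_e)=(2,1)$. However, every achievable pair satisfies $R_1+R_e\le2$, even with stochastic encoding.

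*Proof:* In the notation of [1], take uniform inputs, $U_t=X_t$ and $Q_1=B_1$. Each of

$$I(U_1;Y|U_2Q_1),\quad I(Q_1;Y|U_2),\quad I(Q_1;Z|U_2),\quad I(U_2;Y|Q_1),\quad I(U_2;Z|U_1),\quad I(U_1U_2;Z|Q_1)$$

equals one bit. This places $(2,1)$ in the conjectured region.

For any code,

$$I(W_1;Y^N)\le2N-H(Y^N|X_1^N)=2N-H(X_2^N).$$

Since $(Z^N,X_2^N)$ determines $Y^N$, we also have

$$H(W_1|Z^N)\le H(X_2^N)+H(W_1|Y^N).$$

Add the two bounds and apply Fano's inequality. ∎

**Remark 1.** The same example applies to the region in [1, Th. 1]. The first decoding step there needs the constraint $R_{10}+R_2\le I(Q_1U_2;Y)$, which the stated region does not enforce. No result of [1] is used in our proofs.

## VI. Conclusion

For deterministic encoders, we have determined the capacity-equivocation region of every Gaussian MIMO wire-tap channel with a helper, in the limit of vanishing sender power and fixed helper power. We have also found the exact condition for such encoders to attain positive equivocation at any power. For stochastic encoders, the region is exact at maximum rate and in the cases of Theorem 2(b). The full stochastic region with an exposed helper remains open, as does the deaf-helper region for a sender with several antennas.

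## Appendix A: Achievability of the Region

Fix $P_2>0$. Let $\mathcal A$ be the closure of the set of pairs $(r,r_e)$ such that $P_1(r,r_e)\in\mathcal R_{\rm det}(P_1,P_2)$ for all sufficiently small $P_1$. By time sharing, $\mathcal A$ is convex. It is also closed under decreasing the coordinates within $0\le r_e\le r$. We show that $\mathcal C\subseteq\mathcal A$. Together with the converse and the compactness of $\mathcal C$, this gives the convergence in Theorem 1.

### 1) Codebook

Treat $m$ channel uses as one letter. In each letter the helper independently draws $X_2^m$ from a fixed law of finite energy. The sender's alphabet is $\{0,x\}$, where $x\ne0$. This defines a memoryless channel with binary input. Let $I_Y$ and $I_Z$ be its two mutual informations when $x$ has rational probability $p\in(0,1)$.

There are reliable constant-composition codes of $k$ letters with $\log M_1=kI_Y-o(k)$. By memorylessness and the concavity of mutual information in the input law, each such code satisfies $I(W_1;Z^{km})\le kI_Z$.

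Take $k\sim NP_1/(p\|x\|^2)$, rounded down, and let both transmitters be silent in the remaining channel uses. For small $P_1$ we have $km\le N$. The helper's power is at most $P_1\mathbb E\|X_2^m\|^2/(p\|x\|^2)$, which is below $P_2$ for small $P_1$. Hence

$$\frac{(I_Y,\ [I_Y-I_Z]^+)}{p\|x\|^2}\in\mathcal A. \tag{6}$$

Let $D_Y=D(P_{Y^m|x}\|P_{Y^m|0})$, and define $D_Z$ likewise. As in [13], we have $I_Z\le pD_Z$. We also have $I_Y\ge pD(P_{Y^m|x}\|P_{Y^m})$, so lower semicontinuity of divergence gives $\liminf_{p\to0}I_Y/p\ge D_Y$. Therefore

$$\frac{(D_Y,\ [D_Y-D_Z]^+)}{\|x\|^2}\in\mathcal A. \tag{7}$$

### 2) Pulse and decoy

Let $K\succeq0$ with $K_{11}\ne0$. Write $K=\sum_{j=1}^m v_jv_j^T$, where $v_j=(u_j,t_j)$, and put

$$\alpha=\operatorname{tr}S_0K,\qquad\beta=\operatorname{tr}S_YK,\qquad\gamma=\operatorname{tr}S_ZK .$$

Fix $c\ge0$ and let $L>1$. The sender's pulse is $x=L(u_1,\dots,u_m)$. The helper sends the decoy $x'=-L(t_1,\dots,t_m)$ with probability

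$$q=L^{-1}e^{-cL^2/2},$$

and is otherwise silent. With the matrices acting on each channel use,

$$\|H_1x\|^2=\alpha L^2,\qquad\|H_1x-H_2x'\|^2=\beta L^2,\qquad\|G_1x-G_2x'\|^2=\gamma L^2 .$$

Let $\phi_\mu$ denote the Gaussian density with mean $\mu$ and identity covariance.

### 3) Analysis of equivocation

We have

$$P_{Z^m|0}\ge q\,\phi_{G_2x'},\qquad P_{Z^m|x}=(1-q)\phi_{G_1x}+q\,\phi_{G_1x+G_2x'} .$$

By convexity of divergence, as $L\to\infty$,

$$D_Z\le\log\frac1q+\frac{\gamma L^2}2+\frac{q\|G_1x\|^2}2=\frac{(c+\gamma)L^2}2+o(L^2). \tag{8}$$

### 4) Analysis of the rate

For a mixture of two laws, the divergence from a reference law is at least the weighted average of their divergences minus $\log2$. Thus

$$D_Y\ge(1-q)\,D(\phi_{H_1x}\|P_{Y^m|0})-\log2 .$$

Moreover, $P_{Y^m|0}\le2\max\{\phi_0,\ q\phi_{H_2x'}\}$. At the point $y=H_1x+\xi$,

$$\log\frac{\phi_{H_1x}(y)}{\phi_\mu(y)}=\tfrac12\|H_1x-\mu\|^2+\langle H_1x-\mu,\xi\rangle .$$

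For $\mu=0$ and $\mu=H_2x'$, the last term has expected absolute value $O(L)$. It follows that

$$D_Y\ge\tfrac12\min\{\alpha,\ c+\beta\}L^2-O(L). \tag{9}$$

Choose $c=[\alpha-\beta]^+$ and let $L\to\infty$. For an exposed helper, (7)–(9) give

$$\pi(K):=\frac{(\operatorname{tr}AK_{11},\ [e(K)]^+)}{2\operatorname{tr}K_{11}}\in\mathcal A. \tag{10}$$

### 5) A helper that is not exposed

Take $c=0$, and let the bit $B$ indicate that the decoy is sent. Some vector $t$ satisfies $\|H_2t\|>\|G_2t\|$. While the sender is silent, signaling along $t$ gives the helper a scalar wire-tap channel with positive secrecy capacity [21]. In the spirit of noise forwarding [4], the helper uses this channel to disclose $B$ to the receiver.

Take a wire-tap code for $\ell$ uniform bits with error probability at most $\delta$ and leakage at most $\ell\delta$. Since the bits are independent, one of them leaks at most $\delta$. Put $B$ in that position and choose the other bits at random. Let $Y'$ and $Z'$ be the outputs.

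As $\delta\to0$, both conditional error probabilities for $B$ vanish. By Pinsker's inequality, so does the total variation distance between the two conditional laws of $Z'$. So, for any $\epsilon>0$, we can ensure that $H(B|Y')\le\epsilon$ and $I(B;Z')\le\epsilon$.

Append this transmission to every letter. It costs the sender no energy, and

$$I(X_1^m;Y^m,Y')\ge I(X_1^m;Y^m|B)-\epsilon,$$

$$I(X_1^m;Z^m,Z')\le I(X_1^m;Z^m)+I(B;Z')\le I(X_1^m;Z^m)+\epsilon .$$

Apply (6) to the extended letter, and let $\epsilon\to0$, then $p\to0$, then $L\to\infty$. Given $B$, the receiver can cancel the helper, so $I(X_1^m;Y^m|B)/p\to\alpha L^2/2$. Together with (8), this proves (10) in this case too.

### 6) Adding the public layer

Let $\operatorname{tr}\Sigma\le1$, and let $K$ attain $\psi(\Sigma)$. Combine the points $\pi(K)$, $\pi((\Sigma-K_{11})\oplus0)$ and $(0,0)$ with weights $\operatorname{tr}K_{11}$, $\operatorname{tr}(\Sigma-K_{11})$ and $1-\operatorname{tr}\Sigma$. Terms of weight zero are omitted, which is harmless because $K_{11}=0$ implies $e(K)\le0$. The result has $r=\frac12\operatorname{tr}A\Sigma$ and $r_e\ge\frac12\psi(\Sigma)$. Hence $\mathcal C\subseteq\mathcal A$. ∎

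## Appendix B: Converse and Proof of Corollary 1

Fix independent $X_1^N$ and $X_2^N$ with finite second moments. Write $X_n=(X_{1n},X_{2n})$ and

$$\frac1N\sum_{n=1}^N\mathbb E\,X_{1n}X_{1n}^T=P_1\Sigma .$$

For $S\succeq0$, define

$$O_S=(S^{1/2}X_n+\xi_n)_{n=1}^N,\qquad J(S)=I(X_1^N;O_S).$$

Any observation $(BX_n+\xi_n)_n$ with $B^TB=S$ is statistically equivalent to $O_S$. Observations with independent noises add their Gram matrices. Hence $J$ is nondecreasing in $S$. Since the inputs are independent,

$$J(S_Y)\le I(X_1^N;Y^N|X_2^N)=J(S_0)\le\tfrac12NP_1\operatorname{tr}A\Sigma. \tag{11}$$

For $\Delta\succeq0$, put $V=(\Delta^{1/2}X_{1n}+\xi_n')_n$. Then

$$J(S+\Delta\oplus0)-J(S)=I(X_1^N;V|O_S)\le I(X_1^N;V)\le\tfrac12NP_1\operatorname{tr}\Delta\Sigma. \tag{12}$$

### 1) The comparison inequality

**Lemma 2.** The function $J$ is concave on each set of positive semidefinite matrices that share the same block $S_{22}$.

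*Proof:* By the chain rule,

$$J(S)=I(X_1^N,X_2^N;O_S)-I(X_2^N;O_S|X_1^N).$$

By independence of the inputs, the second term depends only on $S_{22}$. The first term is concave in $S$. To see this, apply Lemma 1 with $B_1=I_N\otimes S'^{1/2}$ and $B_2=I_N\otimes S''^{1/2}$ at the points $(1,0)$, $(0,1)$ and $(\theta,1-\theta)$. ∎

The matrices $S_Y$ and $S_0$ generally have different $22$-blocks, so Lemma 2 does not apply to them directly. We first enlarge both so that these blocks agree.

**Lemma 3.** Let $\theta\in[0,1]$ and $S\succeq\theta S_Y+(1-\theta)S_0$. If $\theta=0$ or $S_{22}\succeq H_2^TH_2$, then $J(S)\ge J(S_Y)$.

*Proof:* The case $\theta=0$ follows from (11) and monotonicity. Otherwise, put

$$D=H_2^TH_2,\qquad \Xi=S-\theta S_Y-(1-\theta)S_0\succeq0,$$

so that $\Xi_{22}=S_{22}-\theta D$. Using the pseudoinverse $\Xi_{22}^\dagger$, define

$$E=\begin{pmatrix}\Xi_{12}\Xi_{22}^\dagger\\ I\end{pmatrix}.$$

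By the Schur complement formula,

$$\Xi-E\,\Xi_{22}E^T=(\Xi_{11}-\Xi_{12}\Xi_{22}^\dagger\Xi_{21})\oplus0\succeq0 .$$

Now set

$$S'=S_Y+E(S_{22}-D)E^T,\qquad S''=S_0+ES_{22}E^T .$$

Then $S'\succeq S_Y$, $S''\succeq S_0$ and $S'_{22}=S''_{22}=S_{22}$. Furthermore,

$$\theta S'+(1-\theta)S''=\theta S_Y+(1-\theta)S_0+E\,\Xi_{22}E^T\preceq S .$$

Monotonicity, Lemma 2 and (11) give

$$J(S)\ge\theta J(S')+(1-\theta)J(S'')\ge\theta J(S_Y)+(1-\theta)J(S_0)\ge J(S_Y).\qquad∎$$

### 2) Duality

**Lemma 4.** The maximum in (1) is attained, and $\mathcal C$ is compact. For $\Sigma\succ0$,

$$\psi(\Sigma)=\min\big\{\operatorname{tr}\Delta\Sigma:\ \Delta\succeq0,\ \theta\in\Theta,\ S_Z+\Delta\oplus0\succeq\theta S_Y+(1-\theta)S_0\big\}. \tag{13}$$

*Proof:* Projecting the helper's coordinates onto the row space of $G_2$ changes neither $K_{11}$ nor $e(K)$. For an exposed helper, this uses $\ker G_2\subseteq\ker H_2$.

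Since $e(0)=0$, only matrices with $e(K)\ge0$ matter, and these satisfy $\operatorname{tr}S_ZK\le\lambda\operatorname{tr}K_{11}$. By the triangle inequality, a bound on $\operatorname{tr}K_{11}$ then bounds $\operatorname{tr}G_2K_{22}G_2^T$, and hence bounds the projected $K$. The relevant pairs $(\Sigma,K)$ thus form a compact set. This proves the first two claims.

For an exposed helper, (1) is the problem of maximizing $s-\operatorname{tr}S_ZK$ subject to

$$s\le\operatorname{tr}S_YK,\qquad s\le\operatorname{tr}S_0K,\qquad K_{11}\preceq\Sigma,\qquad K\succeq0 .$$

For a helper that is not exposed, the first constraint is dropped. The value is finite. The problem is strictly feasible, as is seen by taking $K=\epsilon I$ and $s=-1$. Strong duality therefore holds, and the dual optimum is attained. Attaching the multipliers $\theta$, $1-\theta$ and $\Delta$ to the first three constraints gives (13). ∎

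### 3) The outer bound

Suppose that $\operatorname{tr}\Sigma\le1$. Let $(\Delta,\theta)$ attain (13) at $\Sigma+\epsilon I$. Lemma 3 applies to $S=S_Z+\Delta\oplus0$, because either $\theta=0$ or the helper is exposed. By (12),

$$J(S_Y)-J(S_Z)\le\tfrac12NP_1\operatorname{tr}\Delta\Sigma\le\tfrac12NP_1\,\psi(\Sigma+\epsilon I).$$

The function $\psi$ is positively homogeneous, and $\operatorname{tr}(\Sigma+\epsilon I)\le1+\epsilon d_1$. Using (11) and letting $\epsilon\to0$, we obtain

$$\frac{\big(J(S_Y),\ [J(S_Y)-J(S_Z)]^+\big)}{NP_1}\in\mathcal C. \tag{14}$$

For any reliable sequence of codes, (11) and Fano's inequality give

$$\log M_1=I(W_1;Y^N)+o(N),\qquad H(W_1|Z^N)=I(W_1;Y^N)-I(W_1;Z^N)+o(N). \tag{15}$$

For a deterministic encoder, the two mutual informations in (15) equal $J(S_Y)$ and $J(S_Z)$. Hence (14) yields $\mathcal R_{\rm det}(P_1,P_2)\subseteq P_1\mathcal C$. This completes the proof of Theorem 1. ∎

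### 4) Proof of Corollary 1

Lemma 3 shows that statement 3 implies statement 2, and (15) shows that statement 2 implies statement 1. If statement 3 fails, then $\Delta=0$ is infeasible in (13). Since that minimum is attained, $\psi(I/d_1)>0$. Theorem 1 then gives positive equivocation at all small sender powers, and hence at all larger ones. ∎

## Appendix C: Proof of Theorem 2

(a) Let $V_s=\sqrt s\,X_1^N+\xi$ and $j(s)=I(X_1^N;V_s|W_1)$. The function $j$ is nondecreasing, is concave by Lemma 1, and satisfies $j(0)=0$. Since $G_1^TG_1\preceq g\lambda I$ and $g\ge1$,

$$I(X_1^N;Z^N|W_1)\le I(X_1^N;Z^N|W_1,X_2^N)\le j(g\lambda)\le g\,j(\lambda).$$

Since $A\preceq\lambda I$, we have $I(W_1;Y^N)\le I(W_1;Y^N|X_2^N)\le I(W_1;V_\lambda)$. Therefore

$$j(\lambda)=I(X_1^N;V_\lambda)-I(W_1;V_\lambda)\le\tfrac12N\lambda P_1-I(W_1;Y^N).$$

We also have $I(W_1;Y^N)\le J(S_Y)$ and $I(W_1;Z^N)=J(S_Z)-I(X_1^N;Z^N|W_1)$. Combining these relations gives

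$$I(W_1;Y^N)-I(W_1;Z^N)\le J(S_Y)-J(S_Z)+g\big[\tfrac12N\lambda P_1-I(W_1;Y^N)\big].$$

Now (14) and (15) imply (5).

At $r=\lambda/2$, the correction term in (5) vanishes. In (2), this rate forces $\Sigma$ to have unit trace and to be supported on the top eigenspace of $A$. This gives the stated maximum.

(b) Replace $J(S)$ by $I(W_1;O_S)$. Monotonicity, (11) and (12) continue to hold. The conclusion of Lemma 3 therefore holds for $\theta\in\{0,1\}$, where concavity is not needed. We consider the three cases in turn.

- If the helper is not exposed, (13) uses only $\theta=0$. The outer bound of Appendix B then applies to stochastic encoders.
- In the first case of (4), the bound $R_e\le R_1\le P_1/2$ suffices.
- In the second case of (4), take $\theta=1$ and $\Delta=\kappa$. The matrix
$$S_Z+\kappa\oplus0-S_Y=\begin{pmatrix}a^2-1+\kappa&a-b\\a-b&1-b^2\end{pmatrix}$$
has zero determinant and a positive lower-right entry. It is thus positive semidefinite, which gives $R_e\le\kappa P_1/2$.

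Hence $\mathcal C_{\rm sto}=\mathcal C$ in each case, and this bounds $C_s$ from above.

For the lower bound, $[I_Y-I_Z]^+$ in (6) is an achievable secrecy rate per letter for the binary-input channel, at energy $p\|x\|^2$ per letter [3]. Take the limits of Appendix A with a matrix $K$ that maximizes $e(K)$ subject to $\operatorname{tr}K_{11}\le1$. This gives the stated limit. If that maximum is zero, there is nothing to prove. ∎

## Appendix D: Proof of Theorem 3

Here $S_0=\lambda\oplus0$. For a deterministic encoder,

$$I(W_1;Y_1^N,X_2^N)=J(\|f\|^2\oplus0).$$

By (11), (12), (15) and monotonicity,

$$H(W_1|Y_1^N,X_2^N)\le J(\lambda\oplus0)-J(\|f\|^2\oplus0)+o(N)\le\tfrac12NP_1[\lambda-\|f\|^2]^++o(N).$$

Together with Theorem 1, this proves the converse.

For achievability, Theorem 1 provides codes whose normalized rate and equivocation approach $(\lambda/2,\psi(1)/2)$. Every code leaks at most $\frac12NP_1\|f\|^2$ to the helper. The normalized equivocation of these codes at the helper is therefore at least $\frac12[\lambda-\|f\|^2]^+$ in the limit. ∎

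## References

[1] N. Marina, H. Yagi, and H. V. Poor, "Improved rate-equivocation regions for secure cooperative communication," arXiv:1102.3500, 2011.

[2] A. D. Wyner, "The wire-tap channel," *Bell Syst. Tech. J.*, vol. 54, 1975.

[3] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, vol. 24, 1978.

[4] L. Lai and H. El Gamal, "The relay-eavesdropper channel: Cooperation for secrecy," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[5] E. Tekin and A. Yener, "The general Gaussian multiple-access and two-way wiretap channels: Achievable rates and cooperative jamming," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[6] X. Tang, R. Liu, P. Spasojević, and H. V. Poor, "Interference assisted secret communication," arXiv:0908.2397, 2009.

[7] J. Xie and S. Ulukus, "Secure degrees of freedom of one-hop wireless networks," arXiv:1209.5370, 2012.

[8] M. Nafea and A. Yener, "Secure degrees of freedom for the MIMO wire-tap channel with a multi-antenna cooperative jammer," arXiv:1512.07290, 2015.

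[9] J. Chen and C. Geng, "Optimal secure GDoF of symmetric Gaussian wiretap channel with a helper," arXiv:1812.10457, 2018.

[10] S. A. A. Fakoorian and A. L. Swindlehurst, "Solutions for the MIMO Gaussian wiretap channel with a cooperative jammer," arXiv:1101.4435, 2011.

[11] E. Ekrem and S. Ulukus, "Capacity-equivocation region of the Gaussian MIMO wiretap channel," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[12] M. C. Gursoy, "Secure communication in the low-SNR regime," arXiv:0910.4128, 2009.

[13] S. Verdú, "On channel capacity per unit cost," *IEEE Trans. Inf. Theory*, vol. 36, 1990.

[14] M. El-Halabi, T. Liu, and C. N. Georghiades, "Secrecy capacity per unit cost," *IEEE J. Sel. Areas Commun.*, vol. 31, 2013.

[15] M. Lamarca, "Linear precoding for mutual information maximization in MIMO systems," in *Proc. Int. Symp. Wireless Commun. Syst.*, 2009.

[16] M. Payaró and D. P. Palomar, "Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

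[17] A. Kireeva and J.-C. Mourrat, "Breakdown of a concavity property of mutual information for non-Gaussian channels," arXiv:2304.05129, 2023.

[18] Y. Polyanskiy and Y. Wu, "Wasserstein continuity of entropy and outer bounds for interference channels," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[19] I. Csiszár and P. Narayan, "The capacity of the arbitrarily varying channel revisited: Positivity, constraints," *IEEE Trans. Inf. Theory*, vol. 34, 1988.

[20] J. Körner and K. Marton, "Comparison of two noisy channels," in *Topics in Information Theory*, North-Holland, 1977.

[21] S. K. Leung-Yan-Cheong and M. E. Hellman, "The Gaussian wire-tap channel," *IEEE Trans. Inf. Theory*, vol. 24, 1978.
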